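# Two Extra Concepts per Client: Merging Overlapping Causal Graphs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated concept-based models need one causal graph over all concepts, although each client annotates only some of them. Merging graphs over overlapping variable sets is NP-hard, and voting on edges can be inconsistent. We show that a small amount of random overlap removes the computational obstacle. Suppose that each client annotates an arbitrary subset of $n$ concepts, together with two concepts drawn at random, and reports exactly the separation relations that a common causal graph induces on them. We give a polynomial-time server whose shared graph is correct for all but $O(n^7)$ clients in expectation, over an infinite and adaptively chosen sequence of arrivals. Correctness covers every separation statement conditioned on the client's own concepts, including statements about concepts it does not annotate. The true graph may be dense and may have latent confounders. Without latent variables, the shared graph can be a DAG. One extra concept cannot give this guarantee, and with none, even a weaker guarantee is unattainable in polynomial time unless NP = RP. When clients report oriented latent projections, a second server recovers their true projections while each client is Byzantine with any probability below $1/2$. No rule that decides each pair from its own votes tolerates any positive probability.

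## 1 Introduction

Institutions that study the same system rarely record the same variables. Federated Concept-based Models (F-CMs), proposed by Fenoglio et al. [1], train one interpretable model from such fragments. Clients submit graphs over the concepts they annotate, and a server merges them into the graph that defines the shared architecture.

This merging step is difficult because marginalization changes a graph. A client that misses a mediator sees a direct effect, and a client that misses a common cause sees confounding. Honest clients therefore disagree about edges, and their majority can be wrong. Finding one graph that explains all their reports is NP-hard [2]. The general methods use enumeration or constraint solvers [3–6].

We show that the problem becomes tractable once each client annotates two random concepts in addition to its own. The true graph need not become identifiable, since a large parent set may never be annotated jointly. Annotation sets also need not repeat, so the server may see each of them with only one extra pair. The main step is a procedure that deduces what a client *would have reported for every other pair*, using separators collected from different clients. Our contributions are:

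- **Polynomial-time aggregation.** From exact reports of local Markov equivalence classes, the server maintains a graph whose expected number of mistakes and revisions is polynomial in $n$ and independent of the number of rounds. No sparsity or distribution of annotation sets is assumed (Theorem 1).
- **Necessity of extra concepts.** Two extra concepts are the minimum for this guarantee. With none, polynomial mistake bounds are NP-hard to achieve, even for statements internal to three-concept clients (Proposition 3).
- **Robustness.** For oriented reports and randomly corrupted clients, the optimal breakdown point $1/2$ is attained in polynomial time. Pairwise voting has breakdown point zero (Theorem 4 and Proposition 5).

## 2 Preliminaries

### 2.1 Causal Concept Graphs

Let $V$ be a set of $n\ge2$ concepts, including the task, and let $N=\binom n2$. A *causal graph* on $V$ is a directed acyclic graph (DAG) whose vertices include $V$. Its other vertices are latent. A *mixed graph* on $V$ has edges $\to$ and $\leftrightarrow$ and no directed cycle. We regard it as a causal graph by replacing each $\leftrightarrow$ with a latent common parent. The set $\mathrm{An}(X)$ consists of $X$ and its ancestors.

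An interior occurrence of a vertex on a walk is a *collider* if both adjacent edges have arrowheads there. A walk is *$Z$-open* if all its colliders lie in $Z$ and all its other occurrences lie outside $Z$. For $a,b\notin Z$, we write $a\sim b\mid Z$ if a $Z$-open walk joins them. Otherwise $Z$ *separates* them. This is the walk form of d-separation. Graphs with the same separations on $V$ are *Markov equivalent*.

A mixed graph is *ancestral* if no bidirected edge joins a vertex to one of its ancestors. It is a *maximal ancestral graph* (MAG) if, in addition, every nonadjacent pair has a separator. We use three standard facts.

**(F1) Margins [7].** For $U\subseteq V$, let $G[U]$ join $a,b\in U$ when no subset of $U$ separates them in $G$. The edge is $a\to b$ if $a$ is an ancestor of $b$ in $G$, and $a\leftrightarrow b$ if neither is an ancestor of the other. Then $G[U]$ is a MAG with the same separations on $U$ as $G$.

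**(F2) Ancestral separators [8, 9].** Let $e=\{a,b\}$. The moralization criterion gives:

1. If $Z$ separates $e$, so does every $Z'$ with $Z\cap\mathrm{An}(e)\subseteq Z'\subseteq\mathrm{An}(e)\setminus e$. In particular, inclusion-minimal separators lie in $\mathrm{An}(e)$.
2. If $Z\cup\{w\}\subseteq\mathrm{An}(e)\setminus e$, $a\sim w\mid Z$ and $w\sim b\mid Z$, then $a\sim b\mid Z$.

Given a graph, polynomial time suffices to test a separation, and to find an inclusion-minimal separator inside a given set or report that none exists.

**(F3) Orientation [10, 11].** There is a deterministic polynomial-time procedure, called $\mathsf{Orient}$ here, with the following property. Given the nonadjacent pairs of a MAG $M$ and one separator for each, it returns a MAG Markov equivalent to $M$. Each bidirected edge of the output belongs to every MAG equivalent to $M$. The procedure applies the FCI rules R0–R4 and then the construction of [11, Theorem 2].

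We run $\mathsf{Orient}$ with a polynomial time limit on all inputs. If it does not produce an ancestral graph, we substitute a complete DAG.

### 2.2 Problem Setting

An unknown causal graph $G$ on $V$ is fixed, and clients arrive in rounds $t=1,2,\dots$ Before round $t$, the server holds a shared graph $H_t$. An adversary who sees the whole past chooses the client's own concepts $S_t\subseteq V$. The client annotates a random set $W_t\supseteq S_t$ satisfying

$$
\Pr[f\subseteq W_t\mid \text{past},S_t]\ge\rho>0\qquad\text{for every pair }f\subseteq V. \tag{1}
$$

Adding one uniformly random pair gives $\rho=1/N$. Adding each concept independently with probability $p$ gives $\rho=p^2$.

The client sends $S_t$, $W_t$ and a report. An *exact report* is any MAG Markov equivalent to $G[W_t]$. This is the information that constraint-based causal discovery obtains from faithful observational data in the large-sample limit.

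A graph $H$ **agrees with $G$ on $S$** if, for all distinct $x,y\in V$ and all $Z\subseteq S\setminus\{x,y\}$,

$$
Z\text{ separates }x,y\text{ in }H\iff Z\text{ separates }x,y\text{ in }G .
$$

The endpoints range over all of $V$, because F-CMs are meant to support reasoning about concepts that a client lacks. Round $t$ is a **mistake** if $H_t$ does not agree with $G$ on $S_t$. Finally, define

$$
\mathrm{sep}_G(S)=\{f\subseteq V:\ |f|=2,\ \text{some subset of }S\setminus f\text{ separates }f\text{ in }G\}.
$$

We omit the subscript for the true graph.

## 3 Separator-Based Graph Aggregation

The server combines three operations:

1. **Prediction:** it uses earlier reports to predict $\mathrm{sep}(S_t)$, including pairs outside $W_t$.
2. **Graph adaptation:** it revises the shared graph only when that graph conflicts with the prediction.
3. **Recording:** it retains minimal separators from the new report.

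### 3.1 Server State

The *record* consists of a set $\Pi$ of pairs that some client has separated and, for each pair $f$, the union $A_f$ of the minimal separators recorded for $f$. Initially all these sets are empty.

A set $U\subseteq V$ is *closed* if $A_f\subseteq U$ for every pair $f\subseteq U$. We write $\mathrm{cl}(e)$ for the smallest closed set containing a pair $e$.

The server also keeps a *working list* $\Lambda$ of pairs, each with one separator. Initially $\Lambda$ is empty and the shared graph is a complete DAG.

### 3.2 Aggregation Pipeline

In each round, the following steps are applied to $S=S_t$.

#### 3.2.1 Prediction

Process the pairs $e$ in order of increasing $|\mathrm{cl}(e)|$, accepting or rejecting each. If $e\notin\Pi$, reject it. Otherwise put

$$
U=\mathrm{cl}(e),\qquad Z=(S\cap U)\setminus e,\qquad Y=U\setminus(S\cup e).
$$

If $U'\subsetneq U$ is closed, all pairs in $U'$ have already been processed. Let $M(U')$ be the output of $\mathsf{Orient}$ on $U'$, with the accepted pairs $f\subseteq U'$ as nonadjacent pairs and the sets $A_f\cap S$ as separators.

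Write $e=\{a,b\}$ so that $U\setminus\{b\}$ is closed. With exact reports this is always possible (Lemma A.3). If it is impossible, reject $e$. Then reject $e$ if some $w\in Y$ satisfies $a\sim w\mid Z$ in $M(U\setminus\{b\})$ together with the applicable condition:

- **(P1)** if $U\setminus\{a\}$ is closed: $w\sim b\mid Z$ in $M(U\setminus\{a\})$;
- **(P2)** if $U\setminus\{a\}$ is not closed: $\{w,b\}\notin\Pi$.

Accept $e$ otherwise. Let $P$ be the set of accepted pairs.

#### 3.2.2 Graph Adaptation

The round *passes* if $\mathrm{sep}_{H_t}(S)=P$ and $A_f\cap S$ separates $f$ in $H_t$ for every $f\in P$. In that case the graph is unchanged. Otherwise the round *fails*, and one of two updates follows.

**(U1) Extension.** If $P\not\subseteq\Lambda$, add each $f\in P\setminus\Lambda$ to the working list with separator $A_f\cap S$. The new shared graph is the output of $\mathsf{Orient}$ on this list. The *DAG variant* then deletes all bidirected edges.

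**(U2) Reset.** If $P\subseteq\Lambda$, empty the working list and return to a complete DAG. The record is kept.

#### 3.2.3 Recording

For each pair $f\subseteq W_t$ that the report separates by a subset of $S$, compute an inclusion-minimal such separator. Add its elements to $A_f$, and add $f$ to $\Pi$.

By (F2) and (F3), a round takes time polynomial in $n$.

### 3.3 Informed Voting for Oriented Reports

Clients with domain knowledge may know directions that observational data leave undetermined. For this setting, let the truth be a mixed graph $\Gamma$ on $V$. Its *latent projection* $\Gamma\langle W\rangle$ has an edge between distinct $a,b\in W$ whenever $\Gamma$ has a collider-free walk between them with the same end marks and with interior outside $W$. An honest client reports $\Gamma\langle W_t\rangle$.

The server holds elections, each decided by the majority of its first $m$ eligible voters.

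**Ordering.** For each ordered pair $(a,b)$, the clients annotating both concepts vote on whether $a$ is an ancestor of $b$. Once all these elections close, the server picks a linear order consistent with the outcomes, or any order if none exists. It initializes $H$ with all forward directed edges and all bidirected edges.

**Edge removal.** A client is eligible to vote on an edge $f$ of the current $H$ if it annotates both endpoints and

$$
f\notin(H-f)\langle W_t\rangle .
$$

Thus the rest of the shared graph offers this client no indirect explanation for $f$. Its vote is whether its report contains $f$. The edge is removed if the election finds it absent.

## 4 Theoretical Evaluation

All proofs are in Appendix A.

### 4.1 Accuracy in Non-Stationary Federations

**Theorem 1.** *Let $G$ be any causal graph on $n$ concepts. Assume (1) and exact reports. Then the server of Section 3.2 maintains an ancestral graph in polynomial time per round. Over the entire infinite sequence of rounds, the expected number of mistakes and the expected number of changes to the shared graph are each at most*

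$$
\frac{n^5}{4\rho}.
$$

*With two uniformly random extra concepts per client, this is at most $n^7/8$. If $G$ has no latent vertices, the DAG variant satisfies the same bounds.*

**The shared graph stabilizes.** The dynamic convergence analysis in [1] assumes that the aggregated structure eventually stops changing. For this server, that happens almost surely, even if new annotation sets keep arriving forever.

**Corollary 2.**

*(a) Suppose that reports are exact, $W_t=S_t$, and, given the past, each concept belongs to $S_t$ independently with probability at least $p$. Then the bounds of Theorem 1 hold with the value $n^7/(8p^2)$.*

*(b) Under the assumptions of Theorem 1, suppose each $S_t$ is a fresh draw from one distribution. For $\tau$ uniform in $\{1,\dots,K\}$, the graph $H_\tau$ agrees with $G$ on a new draw with probability at least $1-n^5/(4\rho K)$.*

*(c) Assume (1), and suppose that all but at most $k$ reports are exact. A polynomial-time server that does not know $k$ makes at most $2(k+1)n^5/\rho^2$ mistakes in expectation.*

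### 4.2 Necessity of Extra Concepts

**Proposition 3.**

*(a) With only one extra concept per client, no server has finitely many expected mistakes for all graphs and arrival sequences.*

*(b) With no extra concepts, count a round as a mistake only if $H_t$ gets a separation wrong among the concepts of $S_t$ itself. A polynomial-time server with $\mathrm{poly}(n)$ expected mistakes would imply NP = RP. This holds even if $G$ is a directed path and $|S_t|=3$.*

### 4.3 Robustness to Byzantine Clients

Here reports are oriented, and a mistake means $H_t\langle S_t\rangle\ne\Gamma\langle S_t\rangle$. Given the past, $S_t$ and $W_t$, the client is Byzantine with probability at most $\alpha$. A Byzantine client sends an arbitrary graph on $W_t$.

**Theorem 4.** *Assume (1), $\alpha<1/2$ and $\delta\in(0,1)$. Run informed voting with*

$$
m=\left\lceil \frac{2\ln(2n^2/\delta)}{(1-2\alpha)^2}\right\rceil .
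$$

*It takes polynomial time per round. For every $\Gamma$, there is an event $\mathcal E$ of probability at least $1-\delta$ such that*

$$
\mathbb E[\mathbf 1_{\mathcal E}\cdot\text{total number of mistakes}]\le 2n^2m/\rho .
$$

*For $\alpha=1/2$ and $\delta<1/2$, no server has a finite bound of this form.*

Call a rule *pairwise* if its decision on $a\to b$ depends only on what the reports say about $\{a,b\}$ and on its own randomness. Union, intersection and the equally weighted maximum-consensus rule of [1], before cycle removal, are pairwise.

**Proposition 5.** *For every $\alpha\in(0,1/2)$, every pairwise rule makes infinitely many mistakes in expectation on some five-concept instance with two random extra concepts per client. Maximum consensus does so even when all clients are honest.*

This does not conflict with the experiments of [1], which give clients perturbed induced subgraphs in place of projections.

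## 5 Related works

Causal discovery from overlapping variable sets has been approached by enumerating compatible graphs [3, 4] and by constraint solving [2, 5, 6]. These methods handle arbitrary overlaps and have no polynomial worst-case running time. Proposition 3(b) is an online version of the hardness result in [2]. Janzing et al. [12] treat causal discovery as the prediction of statistics for unseen variable sets and study generalization through VC bounds. Corollary 2(b) gives such a guarantee with an efficient algorithm.

The closest structural results concern restricted conditioning sets. Spirtes [13] and Kocaoglu [14] study graphs obtained by joining pairs that small sets cannot separate, and Lee et al. [15] consider more general families of sets. Wienöbst and Liśkiewicz [16] characterize the DAGs consistent with low-order independences. Lemmas A.1 and A.4 adapt these ideas. Those works can test every relevant pair against a given conditioning set. Here each set may be seen with just one extra pair. The prediction procedure and the reset scheme that overcome this are the new ingredients.

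Recent analyses of causal graph fusion study consistency and error control for voting rules [17, 18]. Proposition 5 shows a limit of pairwise rules when reports are marginal graphs. Our performance measure is Littlestone's mistake bound [19], and perturbing an adversarial input follows the idea of smoothed analysis [20]. To our knowledge, Theorem 1 is the first polynomial-time guarantee for merging marginal equivalence classes of unrestricted causal graphs under such a perturbation.

## 6 Conclusions

Given exact local reports, two random extra concepts per client make causal graph aggregation tractable. The shared graph eventually stops changing and is correct for all but polynomially many clients in expectation. For oriented reports, restricting each vote to informed clients gives the optimal tolerance to random Byzantine corruption.

**Limitations and future work.** The exponents are large and have not been optimized. The cost and sampling error of local discovery are not analyzed. The shared graph is guaranteed to be correct only for conditioning sets that clients annotate, and it need not equal the true graph. Two questions remain open. The first is whether one extra concept suffices for the weaker guarantee in Proposition 3(b). The second is whether equivalence-class reports permit efficient aggregation under a constant rate of Byzantine clients.

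## Appendix A Algorithmic analysis

### A.1 Graphs determined by separable pairs

Let $\Lambda\subseteq\mathrm{sep}_G(V)$. Define $G^\Lambda$ on $V$ by joining every pair outside $\Lambda$, with marks given by ancestry in $G$ as in (F1). A directed path in $G^\Lambda$ implies ancestry in $G$, so $G^\Lambda$ is ancestral.

**Lemma A.1.** *If $\mathrm{sep}_G(S)\subseteq\Lambda$, then $G^\Lambda$ agrees with $G$ on $S$.*

*Proof.* The graph $G^\Lambda$ contains $G[V]$, so by (F1) every connection in $G$ holds in $G^\Lambda$.

Conversely, take a $Z$-open walk in $G^\Lambda$ with $Z\subseteq S$. It suffices to replace each edge by a walk in $G$ that has the same end marks and whose interior satisfies the conditions for being $Z$-open.

Consider an edge on $e=\{a,b\}$, and let $Z'=(Z\cap\mathrm{An}(e))\setminus e$. Since $e\notin\mathrm{sep}_G(S)$, there is a $Z'$-open walk in $G$ from $a$ to $b$. Let $\pi$ be a shortest one. It does not revisit $a$ or $b$. Every vertex of an open walk is an ancestor of an endpoint or of a collider, so $\pi$ stays in $\mathrm{An}(e)$. Hence its colliders lie in $Z$ and its interior non-colliders lie outside $Z$.

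If $\pi$ has a tail at $a$, follow its directed edges until a collider or $b$ is reached. This makes $a$ a proper ancestor of a vertex of $\mathrm{An}(e)$, and thus of $b$. The same holds with $a$ and $b$ exchanged. So if the edge is $a\leftrightarrow b$, then $\pi$ is a valid replacement.

Suppose the edge is $a\to b$. Then $a\notin Z$, and $\pi$ ends with an arrowhead at $b$. Take a directed path from $a$ to $b$ in $G$. If its interior avoids $Z$, use that path. Otherwise let $z$ be its first vertex in $Z$, and use

$$
a\to\cdots\to z\leftarrow\cdots\leftarrow a
$$

followed by $\pi$. The middle occurrence of $a$ is a non-collider, so this replacement is valid. ∎

**Lemma A.2.** *Two causal graphs $G,H$ agree on $S$ if and only if $\mathrm{sep}_G(S)=\mathrm{sep}_H(S)$ and each pair in this set has a common separator contained in $S$.*

*Proof.* Necessity is immediate. For sufficiency, let $\Lambda=\mathrm{sep}_G(S)$. By Lemma A.1, the common separators are valid in both $G^\Lambda$ and $H^\Lambda$. These are therefore MAGs that supply the same input to $\mathsf{Orient}$, so they are Markov equivalent by (F3). Apply Lemma A.1 to each. ∎

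### A.2 Correctness of prediction

Assume exact reports. By (F2), for each $f\in\Pi$ the set $A_f$ lies in $\mathrm{An}(f)\setminus f$ and separates $f$. Consequently $\mathrm{cl}(e)\subseteq\mathrm{An}(e)$ for every pair $e$.

Call $S$ **covered** if every $f\in\mathrm{sep}(S)$ belongs to $\Pi$ and is separated by $A_f\cap S$. Coverage supplies a candidate separator for each pair, but does not say which candidates work.

**Lemma A.3.** *If $S$ is covered, the prediction step returns $P=\mathrm{sep}(S)$.*

*Proof.* We use induction along the processing order. Pairs outside $\Pi$ are correctly rejected. Let $e=\{a,b\}\in\Pi$, with $U,Z,Y$ as in Section 3.2.1. We have $A_e\cap S\subseteq Z\subseteq\mathrm{An}(e)$. By coverage and (F2), $e\in\mathrm{sep}(S)$ exactly when $Z$ separates $e$. We must therefore show that $e$ is rejected exactly when $a\sim b\mid Z$.

**One endpoint can be removed.** Suppose $v\in e$ and $U\setminus\{v\}$ is not closed. Since $U$ is closed, $v\in A_f$ for some pair $f\subseteq U\setminus\{v\}$. Thus $v$ is a proper ancestor of a vertex in $U\subseteq\mathrm{An}(e)$. By acyclicity, $v$ is an ancestor of the other element of $e$. This cannot hold for both elements, so we may assume that $U\setminus\{b\}$ is closed. In case (P2), it also follows that $U\subseteq\mathrm{An}(b)$.

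**The auxiliary graphs give correct answers.** Let $U'\subsetneq U$ be closed. By induction, its accepted pairs are exactly its pairs in $\mathrm{sep}(S)$. Each is separated by $A_f\cap S\subseteq S\cap U'$. They are therefore exactly the pairs of $U'$ that a subset of $S\cap U'$ separates.

Apply Lemma A.1 with concept set $U'$, treating all other vertices as latent. It shows that the input to $\mathsf{Orient}$ comes from a MAG that agrees with $G$ on $S\cap U'$. Hence $M(U')$ correctly answers every query with endpoints in $U'$ and conditioning set inside $S\cap U'$. All queries made by the procedure have this form.

**Rejection implies connection.** Let $w$ cause the rejection. Then $a\sim w\mid Z$. In case (P1), also $w\sim b\mid Z$. In case (P2), coverage gives $\{w,b\}\notin\mathrm{sep}(S)$, so again $w\sim b\mid Z$. Since $w\in\mathrm{An}(e)$, (F2) yields $a\sim b\mid Z$.

**Connection implies rejection.** Take a shortest $Z$-open walk from $a$ to $b$ in $G[U]$. Its interior lies in $U\setminus e$. This set contains $A_e$ and lies in $\mathrm{An}(e)$, so it separates $e$. The walk must therefore have an interior non-collider. Any such vertex $w$ lies in $Y$, and the two subwalks show that $a\sim w\mid Z$ and $w\sim b\mid Z$. This settles case (P1).

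In case (P2), all vertices of $U$ are ancestors of $b$. The last edge of the walk is thus $w\to b$, and this $w$ is an interior non-collider. Since $w$ and $b$ are adjacent in $G[U]$, no subset of $U$ separates them. If $\{w,b\}$ belonged to $\Pi$, then $A_{\{w,b\}}\subseteq U$ would separate them. Hence $\{w,b\}\notin\Pi$, and $e$ is rejected. ∎

### A.3 Correctness of the shared graph

**Lemma A.4.** *Suppose $\Lambda=\bigcup_{i=1}^r\mathrm{sep}(S^{(i)})$ with $r\ge1$, and each pair in $\Lambda$ is listed with a true separator contained in some $S^{(i)}$. Let $M$ be the output of $\mathsf{Orient}$. Then $M$ agrees with $G$ on every $S$ with $\mathrm{sep}(S)\subseteq\Lambda$. If $G$ has no latent vertices, so does the directed part of $M$.*

*Proof.* By Lemma A.1, the listed separators are valid in $G^\Lambda$. Hence $G^\Lambda$ is a MAG equivalent to $M$, and the first claim follows from the same lemma.

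Now suppose that $G$ is a DAG on $V$. The family $\mathcal Z=\{Z:\mathrm{sep}(Z)\subseteq\Lambda\}$ is closed under taking subsets. Call a graph *admissible* if it agrees with $G$ on every member of $\mathcal Z$. Let $D$ be an edge-maximal admissible DAG on $V$.

Write $a\rightsquigarrow b$ if

$$
x\sim a\mid Z\ \Longrightarrow\ x\sim b\mid Z
\qquad\text{for all }Z\in\mathcal Z\text{ avoiding }a,b\text{ and all }x\in V\setminus Z,
$$

where each vertex is connected to itself. This relation is the same in all admissible graphs. Every directed edge of an admissible graph satisfies it, because that edge can be appended to an open walk.

**Claim: if $a\rightsquigarrow b$ and $b\notin\mathrm{An}_D(a)$, then $a\to b$ belongs to $D$.**

Adding the edge preserves acyclicity. By maximality, it suffices to convert every $Z$-open walk in the enlarged graph, for $Z\in\mathcal Z$, into one in $D$.

Split the walk at its colliders. Each piece consists of two directed legs leaving a vertex outside $Z$. A leg can be trivial only at an endpoint of the walk. From that vertex, follow parents in $D$ outside $Z$ until reaching a vertex $u$ whose parents in $D$ all lie in $Z$. Prepend this directed path to both legs. The walk remains open.

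A leg uses $a\to b$ at most once. If it does, its part from $u$ to $a$ lies in $D$ and avoids $Z$. In particular, $b$ is neither $u$ nor a parent of $u$. Applying $a\rightsquigarrow b$ gives $u\sim b\mid\mathrm{pa}_D(u)$. A vertex is separated from its other nondescendants by its parents, so $u\in\mathrm{An}_D(b)$.

Next apply $a\rightsquigarrow b$ with $Z'=(Z\cap\mathrm{An}_D(b))\setminus\{b\}$. Take a $Z'$-open walk in $D$ from $u$ to its first visit to $b$. It stays in $\mathrm{An}_D(b)$, so it ends with an arrowhead, and its interior satisfies the conditions for being $Z$-open. It starts with a tail because $\mathrm{pa}_D(u)\subseteq Z'$. Substitute this walk for the part of the leg from $u$ to $b$. This proves the claim.

**Comparison of skeletons.** Since $D$ is admissible, Lemma A.1 and (F3) show that $D^\Lambda$ is an admissible MAG equivalent to $M$. It contains every edge of $D$, and by the claim it has no other directed edges.

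If $a\leftrightarrow b$ belongs to $D^\Lambda$, the claim rules out both $a\rightsquigarrow b$ and $b\rightsquigarrow a$. So this edge is also bidirected in $M$. Conversely, every bidirected edge of $M$ belongs to $D^\Lambda$ by (F3). Thus the directed part of $M$ has the same skeleton as $D$.

**Comparison of colliders.** Let $a-c-b$ be a path in that skeleton with $a,b$ nonadjacent. If $\{a,b\}\in\Lambda$, Markov equivalence of $M$ and $D^\Lambda$ gives $c$ the same collider status in both.

Otherwise both graphs contain $a\leftrightarrow b$. As they are ancestral, in each of them $c$ is either a common parent or a common child of $a$ and $b$. Suppose these roles differ. Then $b\rightsquigarrow c$ and $c\rightsquigarrow a$, which gives the implication defining $b\rightsquigarrow a$ whenever $c\notin Z$. When $c\in Z$, the same implication follows by appending $b\to c\leftarrow a$ in the graph where $c$ is a common child. Hence $b\rightsquigarrow a$, a contradiction.

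The directed part of $M$ and the DAG $D$ have the same skeleton and unshielded colliders. They are Markov equivalent [21], so both are admissible. ∎

### A.4 Proof of Theorem 1

Let $B$ be the number of rounds in which $S_t$ is not covered by the record held at the start of the round.

**Bound on uncovered rounds.** In such a round there is a *witness* $f\in\mathrm{sep}(S_t)$ such that either $f\notin\Pi$ or $A_f\cap S_t$ does not separate $f$. A witness can be chosen from the past and $S_t$ alone. By (1), it lies in $W_t$ with conditional probability at least $\rho$.

When it does, the server records a minimal separator $Z\subseteq S_t$ of $f$. If $f\notin\Pi$, then $\Pi$ grows. Otherwise $Z\not\subseteq A_f$, since $Z\subseteq A_f\cap S_t\subseteq\mathrm{An}(f)$ would make $A_f\cap S_t$ a separator by (F2). So $A_f$ grows.

Each pair enters $\Pi$ once and gains at most $n-2$ separator elements. The record therefore grows at most $N(n-1)$ times. Summing conditional probabilities over rounds gives

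$$
\mathbb E B\le N(n-1)/\rho. \tag{2}
$$

**Bound on failing rounds.** Divide the rounds into epochs, each ending with a reset, except possibly the last. An epoch has at most $N$ extensions, and hence at most $N+1$ failing rounds.

Every completed epoch contains an uncovered failing round. Suppose otherwise, and consider the round of its reset. By Lemma A.3, $\mathrm{sep}(S_t)=P\subseteq\Lambda$. The same lemma shows that the working list is either empty or satisfies the hypothesis of Lemma A.4. In the first case $\mathrm{sep}(S_t)$ is empty and the complete DAG agrees with $G$ on $S_t$. In the second, $H_t$ agrees with $G$ on $S_t$ by Lemma A.4. Either way the round passes, a contradiction.

**Bound on mistakes.** A covered round that passes is not a mistake, by Lemmas A.2 and A.3. The graph changes only in failing rounds. Let $B_1$ and $B_2$ count the uncovered rounds that fail and pass, respectively. The numbers of mistakes and of changes are each at most

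$$
(N+1)B_1+N+B_2\le(N+1)(B+1).
$$

Now use (2), together with $N+1\le n^2/2$ and $1+N(n-1)\le n^3/2$. The expectation is at most $n^5/(4\rho)$. The argument applies to the DAG variant through the second claim of Lemma A.4. ∎

### A.5 Proof of Corollary 2

**(a)** Given the past, whether $f$ is a witness depends only on $S_t\setminus f$. Some pair is a witness with probability at least $\Pr[S_t\text{ is uncovered}]/N$. Independently, that pair lies in $S_t$ with probability at least $p^2$. So (2) holds with $\rho=p^2/N$, and the rest of the proof is unchanged.

**(b)** The expected error of $H_\tau$ on a fresh draw equals the expected number of mistakes in the first $K$ rounds, divided by $K$.

**(c)** Ignore reports that are not MAGs on $W_t$. Raise an *alarm* if, for some pair $f\subseteq W_t$, one of the following holds:

- the report and $H_t$ differ on whether a subset of $S_t$ separates $f$;
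- the separator recorded for $f$ in this round fails in $H_t$.

An exact report raises an alarm only in a mistake round. Conversely, by Lemma A.2, each mistake round has a pair whose inclusion in an exact report forces an alarm.

Put $\mu=n^5/(4\rho)$. Restart the entire server whenever a run has raised more than $2\mu$ alarms. By Theorem 1 and Markov's inequality, each run ends without having received a false report with conditional probability at most $1/2$.

At most $k$ runs contain a false report. Thus the number $R$ of runs, truncated at any finite value, satisfies $\mathbb ER\le k+1+\mathbb ER/2$. It follows that $\mathbb ER\le2(k+1)$. Each mistake round has an alarm or a false report with conditional probability at least $\rho$. Therefore

$$
\rho\,\mathbb E[\text{mistakes}]\le2(k+1)(2\mu+1)+k\le 2(k+1)n^5/\rho .\qquad\blacksquare
$$

### A.6 Proof of Proposition 3

**(a)** Take $n=2$ and $S_t=\emptyset$. The graphs with and without an edge produce identical one-concept reports, and every output is a mistake for one of them.

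**(b)** In the NP-complete Betweenness problem [22], we are given triples $(a,b,c)$ of distinct elements of a set $X$. We must order $X$ so that $b$ lies between $a$ and $c$ in every triple. Add two vertices $u,v$ and the triples $(u,x,v)$ for all $x\in X$. Associate with each triple the report $a\to b\to c$.

Simulate the server. Whenever its graph does not reproduce the separations of some report, present that report as the next client.

If a valid order exists, all reports are exact for the directed path from $u$ through that order to $v$. Every simulated round is then a mistake. By Markov's inequality, with probability at least $1/2$ the server reproduces all reports after polynomially many rounds.

Conversely, suppose a graph reproduces all reports. It has a collider-free path from $u$ to $v$. This path contains every $x\in X$, because $\{x\}$ separates $u,v$. For each triple, its subpath from $a$ to $c$ contains $b$, because $\{b\}$ separates $a,c$. The path therefore gives a valid order. This places Betweenness in RP. ∎

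### A.7 Proof of Theorem 4

**Lemma A.5.** *Let $\Gamma\subseteq H$ be mixed graphs with $H\langle S\rangle\neq\Gamma\langle S\rangle$. Then some edge $f\in H\setminus\Gamma$, with endpoints $x,y$, is absent from $(H-f)\langle W\rangle$ for every $W\supseteq S\cup\{x,y\}$.*

*Proof.* Suppose not. Then every $f\in H\setminus\Gamma$ has a *replacement* in $H-f$: a collider-free walk with the same endpoints and end marks, whose interior avoids $S$. We show that every edge of $H$ has a replacement in $\Gamma$. This is trivial for edges of $\Gamma$.

Number the vertices in a topological order of $H$. A replacement in $H-f$ for $x\to y$ consists of directed edges of smaller span, so induction on the span handles directed edges.

A replacement in $H-f$ for $x\leftrightarrow y$ consists of directed edges and at most one bidirected edge $x'\leftrightarrow y'$, where $x'\in\mathrm{An}_H(x)$ and $y'\in\mathrm{An}_H(y)$. That edge differs from $f$, so the sum of its endpoint numbers is smaller. Induction on this sum handles bidirected edges.

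Substituting replacements into walks gives $H\langle S\rangle\subseteq\Gamma\langle S\rangle$. The reverse inclusion follows from $\Gamma\subseteq H$, a contradiction. ∎

There are fewer than $2n^2$ elections. Eligibility depends only on the past and $W_t$, so each voter is Byzantine with conditional probability at most $\alpha$. By the Azuma–Hoeffding inequality, an election receives at least $m/2$ Byzantine votes with probability at most

$$
\exp\!\big(-m(1-2\alpha)^2/2\big)\le\delta/(2n^2).
$$

Let $\mathcal E$ be the event that this happens in no election.

Honest ordering votes are correct because projection preserves ancestry. If those elections are decided correctly, then $H\supseteq\Gamma$ at the start of edge removal.

While $H\supseteq\Gamma$, honest edge votes are also correct. If $f\in\Gamma$, it appears in the report. If $f\notin\Gamma$, then $\Gamma\subseteq H-f$, so eligibility implies that it does not appear. By induction, every decision made on $\mathcal E$ is correct.

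Until the first wrong decision, each mistake round casts a vote in an open election with conditional probability at least $\rho$. During ordering this follows from (1). During edge removal it follows from (1) and Lemma A.5. At most $2n^2m$ votes are cast, so the expected number of mistakes up to that time is at most $2n^2m/\rho$. This proves the bound.

For $\alpha=1/2$, take two different graphs and $S_t=V$. Under each graph, let Byzantine clients report the other. The two report sequences have the same law. The server cannot eventually settle on each graph with probability greater than $1/2$. ∎

### A.8 Proof of Proposition 5

Let $\Gamma_0$ consist of the paths $a\to c_i\to b$ for $i=1,2,3$, and let $\Gamma_1$ additionally contain $a\to b$. Independently in each round, take $S_t=V$ with probability $\alpha$ and $S_t=\{a,b\}$ otherwise.

Under $\Gamma_0$, let all clients be honest. Two extra concepts cannot cover three mediators, so a report omits $a\to b$ exactly when $S_t=V$.

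Under $\Gamma_1$, let each client independently be Byzantine with probability $\alpha$, in which case it deletes $a\to b$ from its report.

In both instances, the votes on $\{a,b\}$ are independent and omit the edge with probability $\alpha$. A pairwise rule therefore includes $a\to b$ in $H_t$ with the same probability $q_t$ in both. When $S_t=V$, including the edge is a mistake under $\Gamma_0$, and omitting it is a mistake under $\Gamma_1$. The two mistake probabilities in round $t$ sum to at least

$$
\alpha q_t+\alpha(1-q_t)=\alpha .
$$

Hence one of the instances has infinitely many expected mistakes.

Finally, under $\Gamma_0$ the fraction of honest reports containing $a\to b$ tends to $1-\alpha>1/2$. Almost surely, maximum consensus eventually keeps this false edge forever. ∎
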